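# Real Spectra for Continuous Time Markov Chains from Logarithmically Many Auxiliary States

Claude

*Autonomous unpublished manuscript*

## Abstract

Requiring the generator of a continuous-time Markov chain (CTMC) to have real eigenvalues makes it identifiable from equally spaced observations, but appears to rule out oscillating dynamics. We ask what this restriction costs when the model may contain extra states that are almost never entered. Any $m$-state generator with exit rates at most one can be given a real spectrum by adding $O(m^2\log(m/\varepsilon))$ states and changing each original row by at most $\varepsilon$. For every generator with a non-real eigenvalue, order $\log(1/\varepsilon)$ states are necessary, even for hidden Markov approximations. For an irreducible chain with one conjugate pair, at a sufficiently small angle $\theta$ from the negative axis, the minimal number is asymptotic to $\log(1/\varepsilon)/\log\csc\theta$. Consequently, given $n$ observations of any irreducible chain, a real-spectrum model with order $\log n$ extra states attains posterior contraction at the rate $n^{-1/2}\log^2n$.

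## 1 Introduction

A CTMC recorded at intervals of length $\Delta$ reveals its generator $L$ only through $P=e^{\Delta L}$, and several generators may share one transition matrix. Tang, Astfalck and Dunson (2025) remove this ambiguity by parametrizing $L$ through real eigenvalues and real biorthogonal eigenvectors. Their class contains every reversible chain. It excludes the uniform one-way cycle on three states, together with all nearby generators, because non-real eigenvalues survive small perturbations. That argument, however, holds the state space fixed, and a model may include states that never appear in the data. We ask whether such states can make the spectrum real, and how many are needed.

Enlarging a matrix to control its spectrum has a long history. Boyle and Handelman (1991) characterize the nonzero spectra of primitive matrices, and the matrices that can occur as their corners. The bare existence of the extensions studied here can be deduced from their submatrix theorem, which gives no bound on size. Kim, Ormes and Roush (2000) realize spectra by factoring a power series into terms $1-g$, with $g$ having nonnegative coefficients. Laffey, Loewy and Šmigoc (2012) obtain such terms from fractional powers and review the associated block companion matrices. We borrow these devices. Laffey (2012) bounds the size of a realization, but does not prescribe a corner. For generators, a recent preprint on the Markov group conjecture (arXiv:2612.21502) iterates finite extensions that keep the old jump rates while driving the eigenvalues to zero.

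In the opposite direction, Blaschke products are the standard tool for bounding a resolvent by the spectrum (Davies and Simon, 2006; Szehr, 2014), and our general lower bound adapts that method. Such bounds use only contractivity. They miss the further constraint imposed by positivity, which appears for instance in the extremal property of the Erlang law proved by Aldous and Shepp (1987).

To our knowledge, none of this work determines the trade-off between the number of added states and the disturbance to the original chain. We show that the optimal disturbance decays exponentially in that number. We also find the exact exponent for an open set of generators. This requires a resolvent inequality for chains with real spectrum that is exponentially stronger than the Blaschke bound.

Section 2 defines the problem and Section 3 gives the construction. Section 4 states the bounds, Section 5 applies them to cycles and to Bayesian inference, and Section 6 concludes.

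## 2 Padding Continuous Time Markov Chains

### 2.1 Definition

A *sub-generator* has nonnegative off-diagonal entries and nonpositive row sums. A *generator* also has zero row sums. The *exit rates* are the negatives of the diagonal entries. We write $\|\cdot\|$ for the maximum absolute row sum, $e_p$ for coordinate vectors, and $C$ for absolute constants that may change between lines.

Let $L$ be a generator on $m$ states, and let $U_0=[I_m\ \ 0]$. An **$\varepsilon$-padding** of $L$ is a generator $L'$ on $m+M$ states that has only real eigenvalues and satisfies
$$\|U_0L'-LU_0\|\le\varepsilon .$$
Thus the original rates barely change, and the new states are entered at total rate at most $\varepsilon$. Let $M_\varepsilon(L)$ be the least $M$ for which an $\varepsilon$-padding exists. Duhamel's formula gives
$$\|U_0e^{tL'}-e^{tL}U_0\|\le\varepsilon t,\qquad t\ge0. \tag{1}$$
An arbitrarily small further change makes $L'$ irreducible with distinct real eigenvalues (Lemma 3), so that it has a real biorthogonal decomposition.

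We use a rank-one shift due to Brauer (1952). If $Q\mathbf 1=0$ and $a\ge0$, the *reset*
$$Q+\mathbf 1a^\top-\|a\|_1I \tag{2}$$
keeps one zero eigenvalue and shifts the others by $-\|a\|_1$. This is seen by passing to the quotient by $\mathbf 1$.

### 2.2 Spectral angles of the generator

The *angle* of a non-real number $\zeta$ with negative real part is $\theta=|\arg(-\zeta)|$. We associate with $\zeta$ the rate $r=|\zeta|\sec\theta$, for which
$$|1+\zeta/r|=\sin\theta .$$
If $\zeta$ is an eigenvalue of a generator with exit rates at most $\bar\omega$, Gershgorin's theorem gives $|\zeta+\bar\omega|\le\bar\omega$, and so $r\le2\bar\omega$.

Let $\theta_1\ge\theta_2\ge\cdots$ be the angles of the conjugate pairs of $L$, repeated according to algebraic multiplicity. Baumann and Linnhoff-Popien (2026, Corollary S1) prove that $\pi/2-\theta_j\ge\pi j/(2(m-1))$. Hence
$$\cos\theta_j\ge j/(m-1). \tag{3}$$
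We use this only in Theorem 1(ii).

## 3 Construction of the padded generator

### 3.1 Removing one conjugate pair

In the variable $w=r/(s+r)$, a conjugate pair contributes a quadratic factor $\chi(w)$ to the characteristic polynomial. We build an auxiliary chain whose own factor agrees to high order with the power series $\varphi/\chi$, where $\varphi$ has real roots. The product of the two factors then differs from $\varphi$ by an exponentially small polynomial, which a weak coupling cancels exactly.

**Proposition 1.** *Let $T$ be a real $2\times2$ matrix with a non-real eigenvalue $\zeta$ of angle $\theta<\pi/2$ and rate $r$, and suppose $|T(1,2)|\ge|\operatorname{Im}\zeta|$. Let $0<\delta<1$ and $0<\kappa\le\cos^2\theta/10$. There are a sub-generator $G$ with exit rates at most $r$ and order at most*
$$\frac{\log(1/\delta)}{\log\csc\theta-\kappa}+\frac C\kappa\log\frac1\kappa, \tag{4}$$
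*and a real vector $y$ with $\|y\|_1\le r\delta$, such that*
$$\begin{pmatrix}T&e_2y^\top\\-G\mathbf 1e_1^\top&G\end{pmatrix} \tag{5}$$
*has only real eigenvalues.*

The proof, which is constructive, is in the Appendix.

### 3.2 Coupling to the original chain

Let $L$ be irreducible, with stationary law $\mu$ and exit rates at most $\bar\omega$, where $\bar\omega\ge1$. For $0<\varepsilon<1$, put
$$\mu_*=\min_p\mu(p),\qquad \eta=\sqrt{\mu_*},\qquad \delta=\frac{\varepsilon\mu_*}{6m\bar\omega}. \tag{6}$$

The space $\mathcal V=\{f:\mu^\top f=0\}$ is invariant under $L$. Take a real Schur basis of $\mathcal V$ that is orthonormal in $\ell^2(\mu)$. Its vectors have entries bounded in modulus by $1/\eta$. The $j$th conjugate pair gives a diagonal block $T_j$, with basis vectors $f_{j1},f_{j2}$. Since $-T_j(1,2)T_j(2,1)\ge(\operatorname{Im}\zeta_j)^2$, these two vectors can be ordered so that Proposition 1 applies. Let $G_j,y_j$ be its output.

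The vector $\nu_j(p)=\mu(p)(1+\eta f_{j1}(p))$ is a probability distribution. Define
$$L^\circ=\begin{pmatrix}L-\eta^{-1}\sum_j(y_j^\top\mathbf 1)f_{j2}\mu^\top&\eta^{-1}f_{12}y_1^\top&\eta^{-1}f_{22}y_2^\top&\cdots\\-G_1\mathbf 1\nu_1^\top&G_1&0&\\-G_2\mathbf 1\nu_2^\top&0&G_2&\\\vdots&&&\ddots\end{pmatrix}.$$
Then $L^\circ\mathbf 1=0$. The vectors $(f,h_1,h_2,\dots)$ with $f\in\mathcal V$ form an invariant complement of $\mathbf 1$, on which $L^\circ$ acts as
$$(f,(h_j)_j)\longmapsto\Big(Lf+\eta^{-1}\sum_jf_{j2}\,y_j^\top h_j,\ \big(G_jh_j-\eta\langle f_{j1},f\rangle_\mu G_j\mathbf 1\big)_j\Big).$$
Group each $h_j$ with its Schur block. The action is then block triangular, and each diagonal block is either a real scalar or diagonally similar to (5). Hence $L^\circ$ has real spectrum.

Negative off-diagonal entries can occur only in the first $m$ rows. Let $E=U_0L^\circ-LU_0$ and $a(q)=\max_p|E(p,q)|$. There are at most $m/2$ pairs, so
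$$\|a\|_1\le2\eta^{-2}\sum_j\|y_j\|_1\le 2m\bar\omega\delta/\mu_*=\varepsilon/3 .$$
Applying the reset (2) to $L^\circ$ makes every off-diagonal entry nonnegative and keeps the spectrum real. Each original row has now changed by at most $3\|a\|_1$. The result is an $\varepsilon$-padding of $L$, with exit rates at most $2\bar\omega+\varepsilon$.

## 4 Theoretical guarantees

We first count the states used by the construction, and then show that this number cannot be much reduced. Proofs are deferred to the Appendix.

### 4.1 Upper bounds

**Theorem 1.** *(i) If $L$ is irreducible then, as $\varepsilon\to0$,*
$$M_\varepsilon(L)\le(1+o(1))\sum_j\frac{\log(1/\varepsilon)}{\log\csc\theta_j}.$$
*(ii) For every $m$-state generator with exit rates at most one, and every $0<\varepsilon<1$,*
$$M_\varepsilon(L)\le C\log(m/\varepsilon)\sum_j\sec^2\theta_j\le Cm^2\log(m/\varepsilon).$$

Part (ii) involves no spectral gap, eigenvalue separation or eigenvector condition number. It covers reducible and non-diagonalizable generators.

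### 4.2 Lower bounds

One might hope to do better by splitting states, or by observing a larger chain through noise. In the next result, $U$ may encode any initialization and $V$ any observation rule.

**Theorem 2.** *Let $\zeta$ be a non-real eigenvalue of $L$ with angle $\theta$ and geometric multiplicity $d$. Choose complex $m\times d$ matrices with $\Psi^\top L=\zeta\Psi^\top$ and $\Psi^\top\Phi=I_d$. Suppose an $N$-state generator $L'$ with real spectrum satisfies*
$$\|Ue^{tL'}V-e^{tL}\|\le\varepsilon t\quad\text{for all }t\ge0,$$
*for some matrices $U,V$. Then for every $\tau>0$, with $\theta_\tau$ the angle of $\zeta-\tau$,*
$$N\log\cot\frac{\theta_\tau}2\ \ge\ d\log\frac{\tau^2}{2(\tau-\operatorname{Re}\zeta)\|\Psi^\top\|\|\Phi\|\,\varepsilon}. \tag{7}$$
*In particular, $M_\varepsilon(L)\ge(1-o(1))\,d\log(1/\varepsilon)/\log\cot(\theta/2)$.*

Together, Theorems 1 and 2 show that $M_\varepsilon(L)=\Theta(\log(1/\varepsilon))$ for **every** generator with a non-real eigenvalue.

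### 4.3 The exact constant at small angles

For an irreducible chain with one pair, each added state reduces the optimal error, asymptotically, by a factor between $\csc\theta$ and $\cot(\theta/2)=(1+\cos\theta)\csc\theta$. At small angles the smaller factor is the correct one.

**Theorem 3.** *There is an absolute constant $\theta_0>0$ with the following property. If $\zeta$ has angle $\theta\le\theta_0$, then every $N$-state generator $L'$ with real spectrum satisfies*
$$\max_{p,q}|(\zeta I-L')^{-1}(p,q)|\le C|\zeta|^{-1}(\csc\theta)^N. \tag{8}$$
*Consequently, if $L$ is irreducible and has exactly one conjugate pair, of angle $\theta\le\theta_0$, then*
$$\lim_{\varepsilon\to0}\frac{M_\varepsilon(L)}{\log(1/\varepsilon)}=\frac1{\log\csc\theta}.$$

The pure birth chain with constant rate $r$ attains the exponential order in (8). Thus neither feedback nor very fast states can improve on an Erlang chain. The value of $\theta_0$ given by our proof is extremely small, and we have not tried to optimize it.

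## 5 Applications

### 5.1 Cyclic chains

The one-way three-cycle with rates $1,1,c$, where $0<c<4$, has one conjugate pair, with $\sin^2\theta=c(4-c)/(4+8c)$. For all sufficiently small $c$, Theorem 3 gives
$$M_\varepsilon\sim\frac{2\log(1/\varepsilon)}{\log\{(4+8c)/(c(4-c))\}}.$$
For $c=1$, Theorems 1 and 2 give
$$(1-o(1))\log_{2+\sqrt3}(1/\varepsilon)\le M_\varepsilon\le(1+o(1))\log_2(1/\varepsilon).$$

Next take $m/3$ disjoint three-cycles with unit rates. Here $d=m/3$, and the Fourier eigenvectors give $\|\Psi^\top\|\|\Phi\|=1$. With $\tau=1$, inequality (7) yields $m+M_\varepsilon\ge(m/6)\log(1/(5\varepsilon))$. By Theorem 1(ii), $M_\varepsilon$ therefore has order $m\log(1/\varepsilon)$, uniformly in $m$ and in sufficiently small $\varepsilon\le1/m$.

### 5.2 Posterior contraction without a spectral assumption

Let $x_0,\dots,x_n$ be observations at spacing $\Delta$ from an irreducible $m$-state generator $L_0$ with exit rates at most one, and let $P_0=e^{\Delta L_0}$. Fit a model on $m+M_n$ states. For the prior, draw the off-diagonal rates independently and uniformly on $(0,3)$, conditional on the eigenvalues being real and distinct. Use the likelihood $\prod_iP(x_{i-1},x_i)$, where $P$ is the model's transition matrix at lag $\Delta$. Put
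$$\operatorname{dist}(P,P_0)=\|U_0P-P_0U_0\|.$$

**Theorem 4.** *There is a constant $A$, depending on $L_0$, such that if $A\log n\le M_n=O(\log n)$, then for some constant $A'$,*
$$\mathbb P\big(\operatorname{dist}(P,P_0)>A'n^{-1/2}\log^2n\ \big|\ x_0,\dots,x_n\big)\to0$$
*in probability. Conversely, if $P_0$ has a non-real eigenvalue and $M_n=o(\log n)$, then $\operatorname{dist}(P,P_0)\ge n^{-o(1)}$ uniformly over the model.*

Order $\log n$ is therefore the padding at which a real-spectrum model becomes adequate for oscillating data. There is also a consequence for testing. By (1) and a step-by-step coupling, $L_0$ and an $n^{-2}$-padding started at the same state give sample laws within $\Delta/n$ in total variation. No test can consistently reject a real spectrum if a large enough multiple of $\log n$ unvisited states is allowed.

## 6 Conclusions

The real-spectrum restriction can be overcome, to accuracy $\varepsilon$, with a number of extra states of exact order $\log(1/\varepsilon)$. Two questions remain open. We do not know the exact constant at large angles. For the one-way $m$-cycle, our bounds place the coefficient of $\log(1/\varepsilon)$ only between orders $m$ and $m^2$.

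Theorem 4 concerns the exact likelihood and a prior on rates. It does not cover the pseudo-likelihood or the Gaussian eigenvector prior of Tang et al. The distinction matters: by (13) below, the eigenvector matrix of any diagonalizable $\varepsilon$-padding has condition number at least $|\operatorname{Im}\zeta|/\varepsilon$. Recovering $L_0$ itself from $P_0$ also still requires an assumption that excludes aliasing.

## Appendix: Technical Proofs

Scalars in matrix expressions denote multiples of the identity.

### A.1 Supporting Lemmas

**Lemma 1.** *Let $1\le t_k\le5$ for all $k\ge1$. There are polynomials $g_j$, $j\ge0$, with nonnegative coefficients supported on degrees in $[2^j,2^{j+1})$, such that $g_j(1)\le1/6$ and, as formal power series,*
$$\prod_{j\ge0}(1-g_j(w))^{30}=\exp\Big(-\sum_{k\ge1}t_kw^k/k\Big).$$

*Proof.* Write $v_j=30wg_j'=\sum_{2^j\le k<2^{j+1}}u_kw^k$. After logarithmic differentiation, the required identity is
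$$\sum_{j\ge0}\sum_{l\ge0}v_jg_j^l=\sum_kt_kw^k .$$
The polynomial $v_jg_j^l$ is supported on degrees in $[(l+1)2^j,(l+1)2^{j+1})$. For fixed $k$ and $l\ge1$, at most one $j$ contributes to degree $k$, and that contribution involves only $u_i$ with $i<k$. The identity thus defines the $u_k$ recursively.

Suppose $0\le u_i\le5$ for $i<k$. Each $g_j$ contributing with $l\ge1$ then has $g_j(1)\le\frac5{30}\sum_{2^j\le i<2^{j+1}}1/i\le\frac16$. The terms with $l\ge1$ therefore sum to a number between $0$ and $\sum_{l\ge1}5\cdot6^{-l}=1$. Hence $0\le t_k-1\le u_k\le t_k\le5$. ∎

**Lemma 2.** *Let $\gamma_1,\dots,\gamma_\ell$ be polynomials with nonnegative coefficients, $\gamma_i(0)=0$ and $\gamma_i(1)<1$. Let $b_i\ge\max(1,\deg\gamma_i)$ be integers, and put $\Gamma=\prod_i(1-\gamma_i(1))$. There is a substochastic matrix $B$ of order $\sum_ib_i$ such that $\det(I-wB)=\prod_i(1-\gamma_i(w))$ and, for $k\le b_1$,*
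$$\big[w(I-wB)^{-1}(I-B)\mathbf 1\big](k)=\frac{\Gamma w^{k-1+\ell}}{\det(I-wB)}.$$

*Proof.* For each $i$, take a line of states $1,\dots,b_i$, in which each state $k\ge2$ moves to $k-1$. State $1$ moves to state $k$ with probability equal to the coefficient of $w^k$ in $\gamma_i$. With the remaining probability it moves to state $1$ of the next line, or is killed if $i=\ell$.

The matrix $B$ is block triangular with companion blocks, which gives the determinant. The displayed entry is the generating function of the killing time from state $k$ of the first line. It equals $w^{k-1}\prod_i\{(1-\gamma_i(1))w/(1-\gamma_i(w))\}$. ∎

**Lemma 3.** *Let $L'$ be a generator on $N\ge2$ states, with real spectrum and exit rates at most $5/2$, and let $0<\alpha\le1/10$. There is a cube of side $(\alpha/N)^{CN}$ in $(0,3)^{N(N-1)}$ whose points are the off-diagonal rates of generators that have distinct real eigenvalues and lie within $6\alpha$ of $L'$.*

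*Proof.* Triangularize $L'$ by an orthogonal matrix $O$ whose first column is proportional to $\mathbf 1$, with the eigenvalues in decreasing order. Put $\gamma=\alpha/N^2$ and
$$L''=L'-\gamma\,O\operatorname{diag}(0,1,\dots,N-1)O^\top+2\alpha(\mathbf 1\mathbf 1^\top/N-I).$$
This is a generator within $5\alpha$ of $L'$. Its off-diagonal entries lie in $[\alpha/N,\,5/2+3\alpha/N]$, and its eigenvalues are real and at least $\gamma$ apart.

On the circles of radius $\gamma/3$ about these eigenvalues, $|\det(s-L'')|\ge(\gamma/3)^N$, and the spectral norm of $s-L''$ is at most $CN$. Its least singular value is therefore at least $(\alpha/N)^{CN}$. Any real perturbation of smaller spectral norm leaves exactly one eigenvalue inside each circle, and that eigenvalue must be real. Take the cube centered at $L''$, increasing $C$ if needed. ∎

**Lemma 4.** *For an $N$-state sub-generator $Q$, put $A=(I-Q)^{-1}$ and $X=2A-I$. There is an absolute constant $C_0$ such that, whenever $|1+\zeta|\le1/8$,*
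$$\log|\det(\zeta-Q)|\le\mathcal F(Q):=\log\det(I-Q)-N\log2-\operatorname{tr}X+C_0\operatorname{tr}X^2 .$$

*Proof.* By continuity we may assume that all row sums of $Q$ are negative. For a set of states $\mathcal U$, let $Q_{\mathcal U}$ be the principal submatrix, and define $A_{\mathcal U},X_{\mathcal U}$ from it. The matrix $A$ is substochastic and dominates $A_{\mathcal U}$ entrywise on $\mathcal U$. Also
$$\operatorname{tr}X^2=\sum_pX(p,p)^2+4\sum_{p\ne q}A(p,q)A(q,p). \tag{9}$$
Let $\omega_p$ be the exit rates, and let $\mathcal T=\{p:|\omega_p-1|\le1/8\}$. Write $\mathcal B$ for its complement and $k=|\mathcal B|$.

*Step 1: deleting a state.* Let the subscript $-p$ denote deletion of state $p$, and set
$$\beta(s)=\frac{\det(s-Q)}{\det(s-Q_{-p})}=s+\omega_p-Q(p,-p)(s-Q_{-p})^{-1}Q(-p,p).$$
The entries of $(s-Q_{-p})^{-1}Q(-p,p)$ are Laplace transforms of sub-probability laws. So $\beta$ is positive, increasing and concave on $s>0$, and $0\le\beta'(1)\le\beta(1)$. The first two derivatives of $\log\det(s-Q)$ at $s=1$ are $\operatorname{tr}A$ and $-\operatorname{tr}A^2$. Hence, at $s=1$,
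$$\operatorname{tr}X-\operatorname{tr}X_{-p}=\frac{2\beta'}\beta-1\in[-1,1],\qquad \operatorname{tr}X^2-\operatorname{tr}X_{-p}^2=\Big(\frac{2\beta'}\beta-1\Big)^2-\frac{4\beta''}\beta\ge0 .$$

*Step 2: $k\le C\operatorname{tr}X^2$.* If $\omega_p<7/8$, then $X(p,p)\ge2/(1+\omega_p)-1\ge1/15$, so (9) bounds the number of such states.

Now form $\mathcal U$ by keeping each state with $\omega_p>9/8$ independently with probability $1/36$. Given $p\in\mathcal U$, Markov's inequality shows that, with probability at least $1/2$, the total rate from $p$ to the rest of $\mathcal U$ is at most $\omega_p/18$. In that event, the formula for $\beta(1)$ applied to $Q_{\mathcal U}$ gives $1/A_{\mathcal U}(p,p)\ge1+17\omega_p/18\ge33/16$. Thus $X_{\mathcal U}(p,p)\le-1/33$. By Step 1 and (9),
$$\operatorname{tr}X^2\ge\mathbb E\operatorname{tr}X_{\mathcal U}^2\ge\frac{\#\{p:\omega_p>9/8\}}{72\cdot33^2}.$$

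*Step 3: loops in $\mathcal T$.* Write $Q_{\mathcal T}=\Omega(H-I)$, where $\Omega=\operatorname{diag}(\omega_p)$ and $H$ has zero diagonal. The diagonal matrix $W=\Omega(I+\Omega)^{-1}$ has entries in $[7/15,9/17]$, and
$$A_{\mathcal T}=\sum_{i\ge0}(WH)^i(I+\Omega)^{-1}.$$
Put $\Lambda=\sum_{i\ge2}\operatorname{tr}(WH)^i$. In (9), bound $A(p,q)$ below by the term $i=1$ of this series, and $A(q,p)$ by the terms $i\ge1$. This gives $\operatorname{tr}X^2\ge4\Lambda/9$.

With $\xi_p=(1-\omega_p)/(1+\omega_p)$, the series also gives $\operatorname{tr}X_{\mathcal T}\le\sum_{p\in\mathcal T}\xi_p+2\Lambda$. Since $2W(p,p)=1-\xi_p\le e^{-\xi_p}$, Step 1 yields
$$\log\det W\le-N\log2-\operatorname{tr}X+2\Lambda+2k. \tag{10}$$

*Step 4: excursions through $\mathcal B$.* For $\operatorname{Re}s\ge0$, put
$$H_s=H+\Omega^{-1}Q(\mathcal T,\mathcal B)(s-Q_{\mathcal B})^{-1}Q(\mathcal B,\mathcal T).$$
Then $|H_s|\le H_0$ entrywise. The matrix $H_0$ gives the law of the next state of $\mathcal T$ entered by the chain, so $\|H_0\|<1$. The difference $(WH_0)^i-(WH)^i$ is nonnegative, with rank at most $ik$ and norm at most $(9/17)^i$. Its trace is thus at most $ik(9/17)^i$. Consequently, for every complex diagonal $Y$ with $|Y|\le W$,
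$$\big|\log|\det(I-YH_s)|\big|\le\sum_{i\ge1}\frac{\operatorname{tr}(WH_0)^i}i\le\Lambda+2k. \tag{11}$$
Taking $Y=W$ and $s=1$, the Schur complement formula gives
$$\det(I-Q)\ge\det(I-Q_{\mathcal B})\det(I+\Omega)\,e^{-\Lambda-2k}. \tag{12}$$

*Step 5: the maximum principle.* For fixed $s$, the ratio $\det(Z-H_s)/\det(I-Z\overline{H_s})$ is holomorphic in the entries of a diagonal matrix $Z$ on the closed unit polydisc. It has modulus one on the torus. Hence $|\det(Z-H_s)|\le|\det(I-\overline ZH_s)|$ on the polydisc. Take $Z=I+\zeta\Omega^{-1}$, whose entries have modulus at most $2/7<7/15$. By (11), $|\det(Z-H_s)|\le e^{\Lambda+2k}$.

Let $F(s)$ be the determinant of $\zeta-Q$ after $\zeta$ is replaced by $s$ in the diagonal positions of $\mathcal B$. For imaginary $s$,
$$F(s)=\det(s-Q_{\mathcal B})\det\Omega\,\det(Z-H_s),\qquad|\det(s-Q_{\mathcal B})|=|\det(-s-Q_{\mathcal B})|.$$
The function $F(s)/\det(-s-Q_{\mathcal B})$ is holomorphic and bounded on $\operatorname{Re}s\le0$. The maximum principle at $s=\zeta$ gives
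$$|\det(\zeta-Q)|\le|\det(-\zeta-Q_{\mathcal B})|\det\Omega\;e^{\Lambda+2k}.$$
Moreover,
$$|\det(-\zeta-Q_{\mathcal B})|=\det(I-Q_{\mathcal B})\,|\det(I-(1+\zeta)A_{\mathcal B})|\le e^k\det(I-Q_{\mathcal B}).$$
Combining these with (10) and (12),
$$\log|\det(\zeta-Q)|\le\log\det(I-Q)-N\log2-\operatorname{tr}X+4\Lambda+7k .$$
Steps 2 and 3 bound $4\Lambda+7k$ by $C_0\operatorname{tr}X^2$. ∎

### A.2 Proof of Proposition 1

Put $z=1+\zeta/r$, $\rho=|z|=\sin\theta$, $\sigma=\rho e^\kappa$ and $\chi(w)=(1-zw)(1-\bar zw)$. Since $\log(1/\rho)\ge\frac12\cos^2\theta\ge5\kappa$, we have $\sigma\le e^{-4\kappa}$.

*Factorization.* Lemma 1 with $t_k=3-2\operatorname{Re}\{(z/\rho)^k\}$ gives
$$\frac{(1-\rho w)^3}{\chi(w)}=\prod_{j\ge0}(1-g_j(\rho w))^{30}.$$
Let $K=2^J$ be the least power of two that is at least $2\kappa^{-1}\log(1/\kappa)$. Write $1+h$ for the product of the factors with $j\ge J$. Each series $-\log(1-g_j)$ has nonnegative coefficients, so
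$$-\log(1+h)=\sum_{k\ge K}t_k'(\rho w)^k/k,\qquad 0\le t_k'\le5 .$$
In the submultiplicative norm $|f|_\sigma=\sum_k|f_k|\sigma^{-k}$, this series has norm at most $5e^{-\kappa K}/\{K(1-e^{-\kappa})\}\le2\kappa^2$. Therefore $|h|_\sigma\le\kappa$. Define
$$D(w)=\chi(w)(1-\sigma w)\prod_{j<J}(1-g_j(\rho w))^{30},\qquad\varphi(w)=(1-\rho w)^3(1-(1+\kappa)\sigma w).$$
Then $\deg D\le60K$, and
$$\frac\varphi D=\Big(1-\kappa\sum_{k\ge1}(\sigma w)^k\Big)(1+h)=1-\sum_{k\ge1}c_k(\sigma w)^k,$$
where $|c_k-\kappa|\le|h|_\sigma$. In particular, $0\le c_k\le2\kappa$.

*Truncation.* Put $\ell=30J+2$, take an integer $b\ge\ell+1$, and let $g_*=\sum_{k\le b}c_k(\sigma w)^k$. Then $g_*(1)\le2\kappa\sigma/(1-\sigma)\le1/2$. The polynomial
$$R=D(1-g_*)-\varphi=D\sum_{k>b}c_k(\sigma w)^k$$
is supported on degrees in $(b,\,b+60K]$. The absolute coefficients of $D$ sum to at most $8(7/6)^{30J}$, so
$$\sum_k|R_k|\le4(7/6)^{30J}\sigma^b .$$

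*Realization.* Apply Lemma 2 to the following $\ell$ polynomials:

- first $g_*$, on a line of length $b+60K$;
- then $\sigma w$, on a single state;
- then thirty copies of each $g_j(\rho w)$ with $j<J$, on lines of length $2^{j+1}-1$.

The resulting matrix $B$ has order $M\le b+120K$, and satisfies
$$\chi(w)\det(I-wB)=D(1-g_*),\qquad\Gamma\ge\kappa(5/6)^{30J}.$$
Set $G=r(B-I)$. On the first line put $y(k)=r^2R_{k+\ell+1}/(T(1,2)\Gamma)$, and put $y=0$ elsewhere.

With $w=r/(s+r)$, we have $s-G=(s+r)(I-wB)$ and $\det(s-T)=(s+r)^2\chi(w)$. By the Schur complement formula and Lemma 2, the characteristic polynomial of (5) is
$$\begin{aligned}&\det(s-G)\big\{\det(s-T)-T(1,2)\,y^\top(s-G)^{-1}(-G\mathbf 1)\big\}\\&\qquad=(s+r)^{M+2}\{D(1-g_*)-R\}=(s+r)^{M+2}\varphi(w)\\&\qquad=(s+r)^{M-2}(s+r-r\rho)^3(s+r-r(1+\kappa)\sigma).\end{aligned}$$
All its roots are real.

*Size.* We have $|T(1,2)|\ge r\rho\cos\theta\ge r\sigma\kappa$ and $2^J\le4\kappa^{-2}$. Hence $\|y\|_1\le r\kappa^{-C}\sigma^{b-1}$. Choose the least $b\ge\ell+1$ that makes this at most $r\delta$. Since $\log(1/\sigma)=\log\csc\theta-\kappa\ge4\kappa$, the order $M$ is bounded by (4). ∎

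### A.3 Proofs of Theorems

*Proof of Theorem 1.* Section 3.2 bounds $M_\varepsilon(L)$ by the sum of (4) over the pairs, with $\delta$ as in (6). For (i), take $\kappa=(\log(1/\varepsilon))^{-1/2}$ for every pair.

For (ii), first replace $L$ by $L+\frac\varepsilon4(\mathbf 1\mathbf 1^\top/m-I)$. This changes each row by at most $\varepsilon/2$ and, by (2), decreases every angle. The new generator is irreducible, with exit rates at most $2$ and $\mu_*\ge\varepsilon/(5m)$. Pad it to accuracy $\varepsilon/2$, taking $\kappa=\cos^2\theta/10$ for a pair of angle $\theta$. By (3), $\log(1/\kappa)\le C\log m$, so that pair costs at most $C\sec^2\theta\,\log(m/\varepsilon)$ states. Finally, (3) gives $\sum_j\sec^2\theta_j\le2m^2$. ∎

*Proof of Theorem 2.* Put
$$F(s)=\det\big(I_d-(s-\zeta)\Psi^\top U(s-L')^{-1}V\Phi\big).$$
Then $F(\zeta)=1$ and $F$ is bounded at infinity. By the Schur complement formula, $F(s)\det(s-L')$ is a polynomial. The matrix inside the determinant equals
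$$(s-\zeta)\Psi^\top\big\{(s-L)^{-1}-U(s-L')^{-1}V\big\}\Phi .$$
Taking Laplace transforms in the hypothesis shows that the term in braces has norm at most $\varepsilon/\tau^2$ on the line $\operatorname{Re}s=\tau$.

Let $\lambda_1,\dots,\lambda_N\le0$ be the eigenvalues of $L'$. The function
$$\frac{F(s)}{(s+\bar\zeta-2\tau)^d}\prod_{j=1}^N\frac{s-\lambda_j}{s+\lambda_j-2\tau}$$
is holomorphic and bounded on $\operatorname{Re}s\le\tau$. On the boundary its modulus is at most $(\|\Psi^\top\|\|\Phi\|\varepsilon/\tau^2)^d$. At $s=\zeta$, with $x=\tau-\lambda_j$ and $u=|\zeta-\tau|$, the $j$th factor has squared modulus
$$\frac{x^2+u^2-2xu\cos\theta_\tau}{x^2+u^2+2xu\cos\theta_\tau}\ge\tan^2\frac{\theta_\tau}2 .$$
The maximum principle now gives (7). By (1), a padding satisfies the hypothesis with $U=U_0$ and $V=U_0^\top$. Letting $\varepsilon\to0$ and then $\tau\to0$ gives the last assertion. ∎

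*Proof of Theorem 3.* Rescale time so that $|\zeta|=\cos\theta$. Then $|1+\zeta|=\sin\theta$, which we may assume is at most $1/8$. Consider the sub-generators $Q_1=L'-e_qe_q^\top$ and $Q_2=Q_1+e_qe_p^\top$. The matrix determinant lemma gives
$$(\zeta-L')^{-1}(p,q)=\frac{\det(\zeta-Q_1)-\det(\zeta-Q_2)}{\det(\zeta-L')},$$
and also $\det(I-Q_i)\le3\det(I-L')$. The difference $(I-Q_i)^{-1}-(I-L')^{-1}$ has rank at most one and norm at most two. The two traces in $\mathcal F$ therefore change by at most $C$, and $\mathcal F(Q_i)\le\mathcal F(L')+C$.

Let $-u_1,\dots,-u_N$ be the eigenvalues of $L'$, and put $\xi_j=(1-u_j)/(1+u_j)\in[-1,1]$. Lemma 4 yields
$$|(\zeta-L')^{-1}(p,q)|\le C\prod_{j=1}^N\frac{(1+u_j)e^{-\xi_j+C_0\xi_j^2}}{2|\zeta+u_j|}.$$
Since $|\zeta+u_j|^2=u_j^2\sin^2\theta+(1-u_j)^2\cos^2\theta$, the square of the $j$th factor is
$$\csc^2\theta\;\frac{e^{-2\xi_j+2C_0\xi_j^2}}{(1-\xi_j)^2+4\xi_j^2\cot^2\theta}.$$
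By Taylor's theorem, $e^{-2\xi+2C_0\xi^2}\le1-2\xi+C_1\xi^2$ on $[-1,1]$ for an absolute constant $C_1$. Choose $\theta_0$ with $\sin\theta_0\le1/8$ and $4\cot^2\theta_0\ge C_1$. Every factor is then at most $\csc\theta$, which proves (8).

Now let $L'$ be an $\varepsilon$-padding of $L$, and let $\psi\ne0$ satisfy $\psi^\top L=\zeta\psi^\top$. Then $\psi^\top U_0=\psi^\top(U_0L'-LU_0)(L'-\zeta)^{-1}$. Taking $\ell^1$ norms gives, for any non-real eigenvalue $\zeta$,
$$1\le\varepsilon\,\|(\zeta-L')^{-1}\|. \tag{13}$$
By (8), $1\le C\varepsilon N|\zeta|^{-1}(\csc\theta)^N$. Thus $N\ge(1-o(1))\log(1/\varepsilon)/\log\csc\theta$, which matches Theorem 1(i). ∎

*Proof of Theorem 4.* In this proof, constants may depend on $L_0$, $\Delta$ and the bound on $M_n/\log n$. Section 3.2 gives a $1/n$-padding of $L_0$ with at most $A\log n$ extra states and exit rates at most $2+1/n$. Append isolated states until there are $N=m+M_n$ in all, and apply Lemma 3 with $\alpha=1/n$. The resulting cube has prior mass at least
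$$\exp\{-CN^3\log(nN)\}\ge\exp(-C\log^4n).$$
By (1), $\operatorname{dist}(P,P_0)\le C/n$ throughout the cube. Since $P_0$ has positive entries, the log-likelihood satisfies $\ell_n(P)\ge\ell_n(P_0)-C$ there.

Let $\hat P$ be the empirical transition matrix, and let $n_p$ be the number of observed steps that start at $p$. Standard results (Billingsley, 1961) give $n_p/n\to\mu(p)$ and $\hat P-P_0=O_{\mathbb P}(n^{-1/2})$. Hence $\ell_n(\hat P)-\ell_n(P_0)=O_{\mathbb P}(1)$. Extending the rows of $\hat P$ by zeros, Pinsker's inequality gives, for every $P$ in the model,
$$\ell_n(\hat P)-\ell_n(P)=\sum_pn_p\operatorname{KL}\big(\hat P(p,\cdot)\,\|\,P(p,\cdot)\big)\ge\tfrac12\min_pn_p\cdot\operatorname{dist}(P,\hat P)^2 .$$
With probability tending to one, the posterior mass in the theorem is therefore at most $\exp\{(C-\mu_*A'^2/16)\log^4n\}$. This tends to zero for large $A'$.

For the converse, $P-I$ is a generator with real spectrum, so it is a $\operatorname{dist}(P,P_0)$-padding of the generator $P_0-I$. If $P_0$ has a non-real eigenvalue, (7) with $\tau=1$ gives $\operatorname{dist}(P,P_0)\ge e^{-CN}$. This is $n^{-o(1)}$ when $M_n=o(\log n)$. ∎
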